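\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\parskip 1ex

\title{Optimal Queue Growth on Multiple Access Channels\\ with Unknown Real Injection Rates and No Control Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting without control bits on a multiple access channel with a fixed number $n\ge 2$ of nodes.
Each node receives packets subject to its own leaky bucket, and the injection rates are unknown real numbers that add up to~$1$.
For window adversaries, whose rates are rational, queues are known to be boundable.
We show that for real rates they must grow, and we determine how fast.
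The optimal number of packets queued in round $t$ is $(n-1+o(1))\ln t/\ln\ln t$ for the worst rate vector.
For almost every rate vector it is $(n-2+o(1))\ln t/\ln\ln t$ when $n\ge 3$, and $\Theta(\sqrt{\log t})$ when $n=2$.
Algorithms that avoid collisions need the coefficient $n-1$ for almost every rate vector.
The lower bounds hold with collision detection, and the algorithms do not use it.
We also show that a collision-avoiding algorithm can be stable on a set of rate vectors if and only if the set is countable.
For two nodes that may collide, the corresponding sets are the countable unions of uniformly porous sets.
\end{abstract}

\section{Introduction}

Nodes attached to a multiple access channel share one medium, which delivers a packet in a round only when a single node transmits.
A round that delivers nothing is called void.
When packets arrive at the aggregate rate of one per round, there is no spare capacity to make up for void rounds, and each of them adds a packet to the queues for good.

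Void rounds are also a means of communication.
An algorithm is called non-adaptive when its messages are plain packets, with no control bits.
A node running such an algorithm signals its needs by pausing or by colliding.
The information that the nodes have to exchange is therefore paid for in queue size.

Anantharamu, Chlebus and Rokicki~\cite{ACR17} discovered that this payment can be finite.
They gave each node its own injection rate, unknown to the algorithm, and developed non-adaptive algorithms with bounded queues and latency at aggregate rate~$1$.
Their adversary is of the window type: node $i$ receives at most $s_i$ packets in any $w$ consecutive rounds.
The algorithms discover the integers $s_i$, and there is nothing left to discover after finitely many updates.

We ask what it costs to discover rates that are real numbers.
After $t$ rounds of full traffic, a node knows its own rate only up to an error of order $1/t$, so learning never ends.
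On the other hand, the rates add up to $1$, so each node knows something about the others without being told.
\emph{How fast must the queues grow, and for which sets of rates can they stay bounded?}

\paragraph{A summary of the results.}

We consider leaky-bucket adversaries with individual rates $\rho_1,\dots,\rho_n$ of sum~$1$ and burstiness $b$.
Algorithms are deterministic and know neither the rates nor $b$.
The numbers $n\ge2$ and $b$ are fixed while the round number $t$ tends to infinity.
We write
\[
\Lambda(t)=\frac{\ln t}{\ln\ln t}.
\]
An algorithm is conflict free if it never causes a collision.
Table~\ref{tab} gives the optimal growth of the total number of queued packets.

\begin{table}[ht]
\caption{\label{tab}Optimal queue size in round $t$ at aggregate rate $1$.}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
non-adaptive algorithms & size & worst rate vector & almost every rate vector\\
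\hline\hline
conflict free & $n\ge 2$ & $(n-1+o(1))\Lambda(t)$ & $(n-1+o(1))\Lambda(t)$\\
all & $n\ge 3$ & $(n-1+o(1))\Lambda(t)$ & $(n-2+o(1))\Lambda(t)$\\
all & $n=2$ & $(1+o(1))\Lambda(t)$ & $\Theta(\sqrt{\log t})$\\
\hline
\end{tabular}
\end{center}
{\small The lower bounds hold in all sufficiently late rounds, with $b=11$ for the worst rate vector and $b=2$ for almost every one.
They allow collision detection.
The upper bounds hold for every $b$, without collision detection.}
\end{table}

The coefficients have a simple reading.
A backlog of $q$ packets absorbs the errors in the published rates until the elapsed time has been multiplied by about $q$.
The rates must then be published again, at the cost of one void round each, and this happens about $\Lambda(t)$ times by round $t$.
One rate is free, since it is determined by the others.
For almost all rate vectors a second one is nearly free, because two nodes can divide the remaining capacity by rounding their private measurements to a common grid.
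They risk a collision in doing so.
Our lower bounds show that three nodes cannot reach such a tacit agreement, and that suitably chosen rates defeat even two.

We also find the sets of rate vectors on which queues can be kept bounded for every burstiness.
For conflict-free non-adaptive algorithms these are exactly the countable sets.
This explains the stability found in~\cite{ACR17}, since window adversaries have only countably many rate vectors.
For two nodes that may collide, they are exactly the countable unions of uniformly porous sets, which include the middle-thirds Cantor set.

\paragraph{Previous work.}

Chlebus, Kowalski and Rokicki~\cite{CKR12,CKR09} began the study of deterministic broadcasting against adversaries with one global injection rate.
For leaky-bucket adversaries of rate~$1$, they gave an adaptive algorithm with $\cO(n^2+\text{burstiness})$ queued packets, and proved that non-adaptive algorithms are unstable for $n\ge2$~\cite{CKR09}.
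Their algorithm applies to our adversaries, so the growth in Table~\ref{tab} is due entirely to the absence of control bits.
Their impossibility result does not apply, because a global adversary may move its load between nodes.

Individual rates were introduced in~\cite{ACR17}, where conflict-free algorithms are also singled out.
That paper closes by asking how leaky buckets would affect the performance of algorithms.
Aldawsari, Chlebus and Kowalski~\cite{ACK22} defined leaky-bucket adversaries with individual rates and bounded the queues and latency of token algorithms against them.
Those bounds diverge as the aggregate rate approaches~$1$.
Our adversaries are the same as theirs, up to a factor of $n$ in burstiness.
We know of no earlier determination of queue growth at aggregate rate~$1$ in this model, or of the sets of rates that admit stability.

\paragraph{Related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW01} and Andrews et al.~\cite{AAFLLK01}.
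Our algorithms serve the longest publicly predicted queue.
A similar rule, based on commonly known upper bounds, was used by Ouyang and Teneketzis~\cite{OT15} for stochastic arrivals below capacity.
The way our nodes report their arrivals is the old-go-first service of Anantharamu et al.~\cite{ACKR19}.

Bubeck and Budzinski~\cite{BB20}, and later Bubeck, Budzinski and Sellke~\cite{BBS21}, studied bandit players who coordinate through private estimates of one parameter.
Their work contains two ideas that we use: connectedness of the parameter space creates boundaries at which players may collide, and a randomly placed boundary is rarely met.
The separation between two nodes and three rests on an inequality of Kane and Tao~\cite{KT17} about counting partitions of sets, which was generalized by Ivanisvili~\cite{I17}.
We also use the standard one-third shift of dyadic grids, and a form of Gold's identification by enumeration~\cite{G67}.

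\paragraph{Document structure.}

Section~\ref{sec:prelim} specifies the model.
Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:alg} the matching algorithms.
Section~\ref{sec:stable} characterizes the sets of rates that admit stability.
Open problems are in Section~\ref{sec:conclusion}.

\section{Technical Preliminaries}
\label{sec:prelim}

\paragraph{Channels and algorithms.}

We use the channel model of~\cite{ACR17}.
There are $n\ge2$ nodes, named $1,\dots,n$, which know $n$ and start together with empty FIFO queues.
In a round, each node transmits or pauses, then obtains feedback, and then receives its new packets.
A packet is \emph{heard}, and leaves its queue, if it is the only one transmitted.
Otherwise the round is \emph{void}: it is silent if nobody transmits, and a collision if several nodes do.
Without collision detection, the feedback tells only whether a packet was heard, and does not name the sender.

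From now on, all algorithms are deterministic and \emph{non-adaptive}.
This means that every message is a packet from the sender's queue, and packets carry no usable information.
An algorithm is \emph{conflict free} if none of its executions contains a collision.

\paragraph{Adversaries.}

Let $\Delta$ be the set of vectors $\rho\in[0,1]^n$ with $\sum_i\rho_i=1$.
On $\Delta$, and on any set of vectors with a prescribed sum, \emph{measure} means the Lebesgue measure of the projection that omits one coordinate.
It does not matter which coordinate is omitted.

Let $A_i(t)$ be the number of packets injected into node $i$ in rounds $1,\dots,t$.
For $\rho\in\Delta$ and an integer $b\ge1$, the \emph{adversary of type $(\rho,b)$} may choose any injections that satisfy
\[
A_i(t)-A_i(s)\le\rho_i(t-s)+b\qquad\text{for all $i$ and all $0\le s\le t$.}
\]
It is not obliged to use its allowance.
Every finite pattern of injections is permitted for some $b$.

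\paragraph{Performance of algorithms.}

Let $D_i(t)$ be the number of packets of node $i$ heard by round~$t$, let $V(t)$ be the number of void rounds by then, and let $Q(t)=\sum_i(A_i(t)-D_i(t))$.
The \emph{deficit} of the interval $(s,t]$ is $d(s,t)=t-s-\sum_i(A_i(t)-A_i(s))$.
We have
\begin{equation}\label{eq:balance}
Q(t)=Q(s)+V(t)-V(s)-d(s,t),\qquad d(s,t)\ge-nb.
\end{equation}
An algorithm \emph{stabilizes} a set $S\subseteq\Delta$ if $Q$ is bounded in each execution against an adversary of type $(\rho,b)$, for every $\rho\in S$ and every $b$.
Asymptotic notation may depend on $n$ and $b$, and $\lg$ is the binary logarithm.

\paragraph{Transcripts and protocols.}

A \emph{transcript} lists the set of transmitting nodes for each round of an initial part of an execution.
A node's next action is determined by its own injections and the transcript.
This is all that the lower bounds assume about feedback, so they hold even if the nodes are told who transmitted.

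If two executions share a transcript, we may take each node's injections from either one and obtain the same transcript.
Hence, for a conflict-free algorithm, \emph{each transcript leaves at most one node that can transmit next, whatever the injections}.

We analyze finite parts of executions as \emph{protocols}.
A protocol lasts a fixed number of rounds.
Node $i$ has a real input $y_i$ from some interval, and each of its actions is a Borel function of $y_i$ and the transcript so far.
Let $R_i(\tau)$ be the set of inputs with which node $i$ acts as recorded in a transcript~$\tau$.
The input vectors that produce $\tau$ form the product $\prod_iR_i(\tau)$.
Every complete transcript is labeled with a \emph{guess} $z\in\mathbb R^n$.
An input $y$ is \emph{$\sigma$-located} if the guess it produces satisfies $|y_i-z_i|\le\sigma$ for all $i$.
A protocol is conflict free if no input vector produces a collision.

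\paragraph{An inequality.}

Kane and Tao~\cite[inequality (4)]{KT17} proved that, for $x_1,x_2,x_3\in[0,1]$ and $\theta=1/\log_3(27/4)=0.575\ldots$,
\begin{equation}\label{eq:KT}
\bigl((1-x_1)x_2x_3\bigr)^\theta+\bigl(x_1(1-x_2)x_3\bigr)^\theta+\bigl(x_1x_2(1-x_3)\bigr)^\theta\le1.
\end{equation}
See also~\cite[Theorem 1]{I17}.
The inequality then holds for every larger exponent, and we use $\theta=3/5$.
What matters is that $3/5<2/3$.

\section{Lower Bounds on Queue Growth}
\label{sec:lower}

While the queues are short, the transcript reveals the rates, because it shows how many packets each node has sent.
We bound the number of void rounds needed to reveal them.

\paragraph{Almost all rates.}

We begin with protocols whose inputs have a known sum.

\begin{lemma}\label{lem:measure}
For every $u\ge2$ and $\eps>0$ there is $\sigma>0$ with the following property.
Consider a protocol in which $u$ free nodes have inputs in intervals of length $1$ and the inputs of any other nodes are fixed.
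Among the inputs with any prescribed sum, those that are $\sigma$-located and cause fewer than $u-2$ void rounds have measure at most $\eps$.
For conflict-free protocols the same holds with $u-1$ in place of $u-2$.
\end{lemma}

\begin{proof}
Let $g=2$ in the conflict-free case and $g=3$ otherwise.
We must bound the measure of the $\sigma$-located inputs with at most $u-g$ void rounds, so assume $u\ge g$.
Let $\alpha_i(\tau)=|R_i(\tau)|$ be the Lebesgue measure of $R_i(\tau)$.

Choose a set $G$ of $g$ free nodes, fix the inputs outside $G$, and consider only transcripts compatible with these fixed inputs.
The inputs of $G$ that produce $\tau$ form a product of volume $\pi(\tau)=\prod_{i\in G}\alpha_i(\tau)$.
Those with the prescribed sum have measure at most the product of any $g-1$ of the numbers $\alpha_i(\tau)$, $i\in G$.
For $g=3$ this measure is thus at most $\pi(\tau)^{2/3}$.

Call $\tau$ \emph{$\eta$-thick} if $\alpha_i(\tau)\ge\eta$ for all $i\in G$.
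A family of $\eta$-thick transcripts, none a prefix of another, has at most $\eta^{-3}$ members, because their products are disjoint.
For $0<\eta'\le\eta/2$, we bound the measures of three events.

(i) \emph{For a given $v\ge0$, the prefix of the transcript that ends with the $v$th void round is $\eta$-thick, and some longer prefix with only $v$ void rounds is not $\eta'$-thick.}
For $v=0$ the first prefix is empty.
There are at most $\eta^{-3}$ possibilities for the first prefix.
Fix one, and consider its minimal extensions that have no new void round and are not $\eta'$-thick.
If $g=2$, then there is at most one such extension, and it is reached with measure at most $\eta'$.

Let $g=3$.
For any $\tau$, the extensions $\tau'$ by one non-void round satisfy $\sum\pi(\tau')^{3/5}\le\pi(\tau)^{3/5}$.
Indeed, if a node outside $G$ transmits, then there is at most one such extension.
Otherwise apply~\eqref{eq:KT}, with $x_i$ the fraction of $R_i(\tau)$ on which node $i$ pauses.
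So the minimal extensions satisfy $\sum\pi^{3/5}\le1$.
Each has $\pi<\eta'$, and hence $\sum\pi^{2/3}\le(\eta')^{1/15}$.
In both cases the event has measure at most $\eta^{-3}(\eta')^{1/15}$.

(ii) \emph{In a round that follows an $\eta$-thick prefix, two of the numbers $\alpha_i$, $i\in G$, drop below $\eta'$.}
This is impossible if $g=2$, since only one $\alpha_i$ can change in a round.
Let $g=3$.
The tree of $\eta$-thick transcripts is covered by at most $\eta^{-3}$ paths from its root.
Fix such a path.
For $\tau$ on it, let $B_i(\tau)\subseteq R_i(\tau)$ consist of the inputs whose next action brings $\alpha_i$ below $\eta'$.
At most one of the two actions does this, so $|B_i(\tau)|<\eta'$.
The path can continue only by the other action, so the sets $B_i(\tau)$ along it are disjoint.
A pair $i,j$ therefore contributes at most $\sum_\tau|B_i(\tau)||B_j(\tau)|\le\eta'$.
The event has measure at most $3\eta^{-3}\eta'$.

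(iii) \emph{The complete transcript is $\eta$-thick and the input is $\sigma$-located.}
This event has measure at most $2\sigma\eta^{-3}$.

These bounds remain true after integrating over the free inputs outside $G$.
Choose $\eta_0=1$, then $\eta_1,\dots,\eta_{2u}$, and finally $\sigma$, each sufficiently small in terms of its predecessors.
Then the events above, for all $G$, all $v\le u$ and all pairs $(\eta,\eta')=(\eta_j,\eta_{j+1})$, have total measure at most $\eps$.

Take an input outside these events, with at most $u-g$ void rounds.
We claim that just after its $v$th void round, at least $u-v$ free nodes have $\alpha_i\ge\eta_{2v}$.
This is clear for $v=0$.
If it holds for $v$, then, as $u-v\ge g$, by (i) all these nodes keep $\alpha_i\ge\eta_{2v+1}$ for as long as no further void round occurs.
By (ii), at most one of them drops below $\eta_{2v+2}$ in the next void round.
This proves the claim, and shows that the complete transcript is $\eta_{2v+1}$-thick for some $G$, where $v$ is the total number of void rounds.
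By (iii), the input is not $\sigma$-located.
\end{proof}

Next we define traffic that discloses the rates one binary digit at a time.
Given offsets $o_1,\dots,o_n$, let $[\rho_i]_k$ be the largest element of $\{0\}\cup(o_i+2^{-k}\mathbb Z)$ that is at most $\rho_i$, and put
\[
A_i(t)=\bigl\lfloor t\cdot[\rho_i]_{\lceil\lg t\rceil}\bigr\rfloor .
\]
This function is nondecreasing and $\rho_it-2\le A_i(t)\le\rho_it$.
So the traffic is of type $(\rho,2)$, and every algorithm satisfies
\begin{equation}\label{eq:track}
V(t)-2n\le Q(t)\le V(t),\qquad 0\le\rho_it-D_i(t)\le V(t)+2.
\end{equation}
The hyperplanes $\rho_i\in o_i+2^{-k}\mathbb Z$ cut $\Delta$ into relatively open \emph{$k$-cells}.
The first $2^k$ rounds of an execution are the same throughout a $k$-cell.

The traffic is \emph{aligned} if all offsets are $0$.
It is \emph{staggered} if $n=2$, $o_1=0$ and $o_2=2/3$.
For $n=2$ we identify $\rho$ with $\rho_1$.
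The staggered $k$-cells are then the intervals between consecutive points of the two disjoint grids $2^{-k}\mathbb Z$ and $1/3+2^{-k}\mathbb Z$.
Each has length at least $2^{-k}/3$.
On two adjacent $k$-cells, one of the nodes has identical injections through round $2^k$.

Fix a staggered $k$-cell $C$.
A $(k+j)$-cell in $C$ is \emph{live} if it has no void round in $(2^k,2^{k+j}]$.
A \emph{$j$-run} is a maximal sequence of adjacent live $(k+j)$-cells in $C$.

\begin{lemma}\label{lem:run}
If $V(2^k)\le q$ on $C$, then each $j$-run has length at most $(q+2)2^{-k-j}$.
\end{lemma}

\begin{proof}
Two adjacent live cells have the same transcript through round $2^{k+j}$.
Otherwise exactly one node would act differently in the first round of difference, and this round would be void for one of the cells.
So $D_1(2^{k+j})$ is constant on a run, and the claim follows from~\eqref{eq:track}.
\end{proof}

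\begin{lemma}\label{lem:segment}
Let $\rho$ be uniform in a $k$-cell $C$.
Let $E$ be the event that $V(2^{k+\ell})\le q$ and fewer than $m$ void rounds occur in $(2^k,2^{k+\ell}]$.
\begin{enumerate}
\item[(a)] Let the traffic be aligned, and let $m=n-2$, or $m=n-1$ for a conflict-free algorithm.
For each $\eps>0$ there is $\sigma=\sigma(n,\eps)\in(0,1]$ such that $\Pr(E)\le\eps$ whenever $2^\ell\ge(q+2)/\sigma$.
\item[(b)] If the traffic is staggered and $m=1$, then $\Pr(E)\le9(q+2)/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $2^k\rho_i=p_i+y_i$, where $p_i$ is an integer that is constant on $C$ and $0<y_i<1$.
The vector $y$ is uniform on a slice of the unit cube whose sum is one of $1,\dots,n-1$.
The measure of each such slice is a positive constant.
The rounds $(2^k,2^{k+\ell}]$ form a protocol with inputs $y_i$, which is defined on the whole cube by the same formula for injections.
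Give it the guess $z_i=2^{-\ell}D_i(2^{k+\ell})-p_i$.
By~\eqref{eq:track}, the inputs in $E$ are $(q+2)2^{-\ell}$-located.
Now apply Lemma~\ref{lem:measure}.

(b) We may assume $V(2^k)\le q$.
Let $M_j$ be the number of $j$-runs, so that $M_0=1$.
Let $w_j$ be the measure of the rates in $C$ whose first void round after $2^k$ lies in $(2^{k+j-1},2^{k+j}]$.
These rates make up at most $3\cdot2^{k+j}w_j$ of the $(k+j)$-cells.
Deleting a cell adds at most one run, so $M_j\le1+3\sum_{h\le j}2^{k+h}w_h$.
Lemma~\ref{lem:run} gives $|E|\le M_j(q+2)2^{-k-j}$ for every $j\le\ell$.
Summing over $j$ yields
\[
\frac{\ell\,|E|}{q+2}\le\sum_{j=1}^{\ell}M_j2^{-k-j}\le2^{-k}+6\sum_hw_h\le9|C|,
\]
as claimed.
\end{proof}

\begin{theorem}\label{thm:ae}
For every non-adaptive algorithm and almost every $\rho\in\Delta$, the adversary of type $(\rho,2)$ can enforce each of the following:
\begin{enumerate}
\item[(a)] $\liminf_{t\to\infty}Q(t)/\Lambda(t)\ge n-2$;
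\item[(b)] $\liminf_{t\to\infty}Q(t)/\Lambda(t)\ge n-1$, if the algorithm is conflict free;
\item[(c)] $\liminf_{t\to\infty}Q(t)/\sqrt{\lg t}\ge1/288$, if $n=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<\delta<1$ and let $\eps=4^{-1/\delta}$.
For each $k$ we choose $q$ and $\ell$ so that Lemma~\ref{lem:segment} gives the bound $\eps$.
For (a) and (b), use aligned traffic, $q=k$ and $\ell=\lceil\lg((k+2)/\sigma)\rceil$.
For (c), use staggered traffic, $\delta=1/2$, $q=\lceil\sqrt k\,\rceil$ and $\ell=144(q+2)$.
Let $m$ be as in that lemma.

Consider the $N=\lfloor k/\ell\rfloor$ segments $(2^{(j-1)\ell},2^{j\ell}]$, for $1\le j\le N$.
Call a segment \emph{cheap} if the event $E$ occurs for it.
Whether the $j$th segment is cheap is determined by the $j\ell$-cell of $\rho$.
For $\rho$ uniform in $\Delta$, it has probability at most $\eps$ given the $(j-1)\ell$-cell.
So the probability that at least $\delta N$ segments are cheap is at most $2^N\eps^{\delta N}=2^{-N}$.

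We have $N\sim k/\lg k\sim\Lambda(2^k)$ in (a) and (b), and $N\sim\sqrt k/144$ in (c).
The probabilities are thus summable over $k$.
By the Borel--Cantelli lemma, for almost every $\rho$ and all large $k$,
\[
V(2^k)\ge\min\{q,(1-\delta)mN\}=(1-\delta)mN.
\]
The function $V$ is nondecreasing and $Q\ge V-2n$.
This gives (c), and letting $\delta$ tend to $0$ along a sequence gives (a) and (b).
\end{proof}

\paragraph{The worst rates.}

An adversary that chooses the rates can obtain one more void round per segment.
It would like to reveal the nodes one at a time, with one void round each, and place the last two on a boundary between their decisions.
The difficulty is that a void round may also cut the input sets of the other nodes into small pieces, leaving no such boundary.
We show that the adversary can then keep two distant inputs for some node, and that telling them apart costs a void round as well.

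\begin{lemma}\label{lem:worst}
There is $\sigma=\sigma(n)\in(0,1]$ with the following property.
For every protocol with inputs in $[-1,1]^n$ and every $\gamma>0$, some input $y$ with $|\sum_iy_i|\le\gamma$ either is not $\sigma$-located or causes at least $n-1$ void rounds.
\end{lemma}

\begin{proof}
Suppose not.
Then there is a sequence of protocols, with numbers $\sigma\to0$ and $\gamma>0$, in which every input with $|\sum_iy_i|\le\gamma$ is $\sigma$-located and causes at most $n-2$ void rounds.
Asymptotic notation in this proof refers to this sequence, and we pass to subsequences as needed.

A \emph{position of size $u$}, for $2\le u\le n$, specifies the following for each protocol: a transcript $\tau$ with at least $n-u$ void rounds, a set of $u$ free nodes, a center $x\in[-1,1]^n$ of sum zero, and Borel \emph{domains} $X_i\subseteq R_i(\tau)$.
Each free node has an interval $J_i=[x_i-h,x_i+h]\subseteq[-1,1]$, where $h>0$ is constant along the sequence.
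There are two kinds of positions.
\begin{itemize}
\item In a \emph{whole} position, $X_i=J_i$ for the free nodes and $X_i=\{x_i\}$ for the others.
\item In a \emph{forked} position, $X_i\subseteq J_i$ and $|X_i|=2h-o(1)$ for the free nodes.
One non-free node $p$ has $X_p=\{x_p,x_p'\}$, where $2\sigma<|x_p-x_p'|=o(1)$.
The remaining nodes have $X_i=\{x_i\}$.
\end{itemize}
The empty transcript gives a whole position of size $n$.
We show that a position of size $u\ge3$ yields one of size $u-1$, and that there is no position of size $2$.

Given a position, extend $\tau$ for as long as every node's next action is constant on its domain.
The domains contain two zero-sum inputs at distance at least $h>2\sigma$ in some coordinate, and these cannot share a complete transcript.
So we may assume that in the \emph{next round} after $\tau$ some node takes both actions on its domain.

\emph{Positions of size $u\ge3$.}
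Among the zero-sum inputs in the domains, those that make the next round void have measure $o(1)$.
In a forked position this holds for either input of $p$.
Indeed, such inputs are $\sigma$-located and cause at most $u-3$ void rounds after the next one.
So Lemma~\ref{lem:measure}, rescaled, applies to the continuation of the protocol after each of the at most $2^n$ outcomes of that round.

Translate and rescale the inputs so that $x=0$ and $h=1$; this multiplies $\sigma$ by a constant.
We claim that each free node has a \emph{usual} next action, which it takes on all of $[-2/3,2/3]$ except for measure $o(1)$.
Take a zero-sum vector $\xi$ indexed by the free nodes, with all $|\xi_j|\le1/2$.
Let $a_j$ be the fraction of $I_j=[\xi_j-1/6,\xi_j+1/6]$ on which $j$ transmits.
Since $u\ge3$, any two values in $I_i$ and $I_j$ can be completed to a zero-sum vector in $[-1,1]^u$.
The completion is unique if $u=3$, and the completions have measure bounded below if $u>3$.
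Collisions have measure $o(1)$, so $a_ia_j=o(1)$ for $i\ne j$.
Hence all $a_j$ tend to $0$, with at most one exception $a_i$.

Every value in $I_i$ can be completed to a zero-sum vector within the other intervals $I_j$, with measure bounded below.
When the other free nodes pause, at least one of the two actions of $i$ makes the round void.
So $a_i$ tends to $0$ or to $1$.
For a given node $j$, we may take $\xi_j$ to be any of $0,\pm1/4,\pm1/2$.
The five resulting intervals overlap and cover $[-2/3,2/3]$, which proves the claim.

The usual actions occur together on a set whose measure is bounded below, so they give a non-void round.
In a forked position this is true for both inputs of $p$, and so $p$ acts in the same way on both.
Thus, in either kind of position, some free node takes both actions.
Let $Y_j\subseteq X_j$ be the set on which a free node $j$ takes its unusual action; some $Y_i$ is nonempty.
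If $i$ has an input $y\in Y_i$ and all other free nodes act as usual, then the round is void.
We append this round to $\tau$ and make $i$ non-free, with center $y$.
There are three cases.
\begin{enumerate}
\item The position is forked.
Give each remaining free node $j$ the center $-y/(u-1)$ and radius $1/6$, and keep the part of $X_j\setminus Y_j$ in this interval.
The interval lies in $[-2/3,2/3]$, so we obtain a forked position.
\item The position is whole, and some $Y_i$ contains an unbounded number of points at mutual distances greater than $2\sigma$.
Two of these points, $y$ and $y'$, are at distance $o(1)$.
Give $i$ the domain $\{y,y'\}$ and treat the other free nodes as in the first case.
We obtain a forked position with $p=i$.
\item The position is whole, and every $Y_j$ is covered by $\cO(1)$ intervals of length $4\sigma$.
Choose the centers of the other free nodes uniformly at random, subject to having sum $-y$ and each being within $1/6$ of $-y/(u-1)$.
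There are at least two of them, so each has a bounded density.
The probability that some center is within $h'$ of its set $Y_j$ is $\cO(h'+\sigma)$.
For a small constant $h'>0$, some choice therefore gives a whole position of radius $h'$.
\end{enumerate}

\emph{Positions of size $2$.}
Let the free nodes be $1$ and $2$.
No input in the domains whose sum has absolute value at most $\gamma$ can cause a void round after $\tau$.

If the position is whole, then a free node, say $1$, takes both actions on its interval.
So it takes different actions at two points at distance at most $\gamma$.
Give node $2$ the input that makes the sum zero for the first point.
The next round is void for one of the two points, a contradiction.

Let the position be forked.
The zero-sum inputs in the domains have total measure $4h-o(1)$, when added over the two inputs of $p$.
Follow all extensions of $\tau$ without a void round, stopping when the transcript is complete or when $p$ is about to act differently on its two inputs.
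Until then, the action of either free node determines the action of the other in a non-void round.
So, for each $i\in\{1,2\}$, the sets $Z_i=X_i\cap R_i(\tau')$ of the stopped transcripts $\tau'$ are disjoint.

Each input of $p$ contributes measure at most $\min(|Z_1|,|Z_2|)$ to a stopped transcript $\tau'$.
If $\tau'$ is complete, then only one input of $p$ contributes, since only one is within $\sigma$ of the guess.
The same is true if another non-free node transmits next, since $p$ must then pause.
In the remaining case, let $t_i$ and $s_i$ be the measures of the parts of $Z_i$ on which node $i$ next transmits and pauses, respectively.
Both free nodes must pause when $p$ transmits, and exactly one must transmit when $p$ pauses.
The total contribution is then at most
\[
\min(s_1,s_2)+\min(t_1,s_2)+\min(s_1,t_2)
\le\frac{s_1+s_2}{2}+\frac{3t_1+s_2}{4}+\frac{s_1+3t_2}{4}.
\]
In all cases it is at most $\frac34(|Z_1|+|Z_2|)$.
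Summing over $\tau'$ gives $4h-o(1)\le3h$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:worst}
For every non-adaptive algorithm there is $\rho\in\Delta$ for which the adversary of type $(\rho,11)$ can enforce $\liminf_{t\to\infty}Q(t)/\Lambda(t)\ge n-1$.
\end{theorem}

\begin{proof}
We construct rounds $T_j$, vectors $x^j\in\Delta$, and injections through $T_j$, such that
\[
T_jx_i^j\ge4,\qquad A_i(T_j)\le T_jx_i^j+1,\qquad V(T_j)\ge(n-1)j.
\]
Start with $T_0=4n$, $x_i^0=1/n$ and $A_i(t)=\lfloor t/n\rfloor$.

Given stage $j$, let $K=\lceil(n(j+1)+2)/\sigma\rceil$, with $\sigma$ from Lemma~\ref{lem:worst}, and let $T=T_{j+1}=KT_j$.
For $y\in[-1,1]^n$, put $r=x^j+y/T_j$ and
\[
A_i(t)=\max\{A_i(T_j),\lfloor r_it\rfloor\}\qquad\text{for }T_j<t\le T.
\]
As $r_iT\ge2(T_jx_i^j-1)\ge T_jx_i^j+2$, we have $A_i(T)=\lfloor r_iT\rfloor$.
These rounds form a protocol, to which we give the guess $z_i=T_j(D_i(T)/T-x_i^j)$.

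Take the input $y$ provided by Lemma~\ref{lem:worst} for $\gamma=1/K$.
Then $\sum_ir_iT\le T+1$, so $Q(T)\le V(T)+1$ and
\[
0\le y_i-z_i=\frac{r_iT-D_i(T)}{K}\le\frac{V(T)+2}{K}.
\]
If $y$ is not $\sigma$-located, then $V(T)>n(j+1)$.
Otherwise there are at least $n-1$ new void rounds.
In both cases $V(T)\ge(n-1)(j+1)$.

Obtain $x^{j+1}$ from $r$ by subtracting the same number from each coordinate so that the sum is~$1$.
Then $|x_i^{j+1}-r_i|\le1/T$ and $|x_i^{j+1}-x_i^j|\le2/T_j$.
These inequalities and $K\ge2$ give the other two invariants.

The vectors $x^j$ converge to some $\rho\in\Delta$, and $|\rho_i-x_i^j|\le4/T_j$.
So the vector $r$ used in $(T_j,T_{j+1}]$ satisfies $|r_i-\rho_i|\le5/T_{j+1}$.
It follows that $\rho_it-6\le A_i(t)\le\rho_it+5$ for all $t$.
The traffic is thus of type $(\rho,11)$, and $Q(t)\ge V(t)-6n$.
Finally, $\ln T_j\sim j\ln j$, so $\Lambda(t)\sim j$ for $T_j\le t\le T_{j+1}$.
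\end{proof}

\section{Two Algorithms of Optimal Queue Growth}
\label{sec:alg}

We give two algorithms for channels without collision detection and analyze them together.
Both use nondecreasing sequences $(K_k)_{k\ge0}$ and $(H_k)_{k\ge0}$ of powers of two, with $K_k\ge2$ and $1\le H_k\le2^k$.
Let $L_0=1$ and $L_{k+1}=K_kL_k$.
The nodes maintain a \emph{level} $k$ and an \emph{estimate} $r\in\mathbb R^n$ of sum~$1$, which is meant to approximate $\rho$ to within roughly $1/L_k$.

The adversary can spoil an estimate by injecting less than it may.
This creates a deficit, which by~\eqref{eq:balance} pays for void rounds.
The algorithms give up levels only when a deficit has paid for regaining them.

\subsection{A conflict-free algorithm}

A node \emph{reports on round $s$} by transmitting, in consecutive rounds, all its queued packets that were injected by round $s$, and then pausing once.
The other nodes wait.
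A report has one void round.
Reports on $s$ will be made one after another, immediately after round $s$.
So when node $i$ finishes its report, the number of its packets heard equals $A_i(s)$.

An execution of algorithm \textsc{Report-Rates} is divided into \emph{epochs}.
An epoch that starts after round $s$ begins with an audit stage.
Service and update stages then alternate, starting with service.

\paragraph{Audit stages.}

All nodes report on $s$, in the order of their names.
Then they set the \emph{initial} level and estimate of the epoch.
In the first epoch, where $s=0$, these are $k=0$ and $r_i=1/n$.
Otherwise, let the previous epoch be $(s^-,s]$, with deficit $d$ and final level $k^*$.
Write $d^+=\max(d,0)$.
If $k^*-\lfloor d^+/(4n)\rfloor$ exceeds the initial level of the previous epoch, then the nodes set
\[
k=k^*-\Bigl\lfloor\frac{d^+}{4n}\Bigr\rfloor,\qquad r_i=\frac{A_i(s)-A_i(s^-)+d/n}{s-s^-}.
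\]
If not, they restore the initial level and estimate of the previous epoch.

\paragraph{Service stages.}

Let $t$ be the last completed round.
If $t\ge s+L_{k+1}$, then an update stage begins.
Otherwise round $t+1$ goes to the node with the largest \emph{predicted queue}
\[
P_i(t)=A_i(s)+r_i(t-s)-D_i(t),
\]
with ties broken by names.
This node transmits if it has a packet.
If the round is void, then the epoch ends with it.
If not, the stage continues.

\paragraph{Update stages.}

Let $t$ be the last completed round.
Nodes $2,\dots,n$ report on $t$, and the level increases by one.
The estimate becomes $r_i=(A_i(t)-A_i(s))/(t-s)$ for $i\ge2$, and $r_1=1-\sum_{i\ge2}r_i$.

All these quantities can be computed from the feedback.
So the nodes agree on who may transmit, and the algorithm is conflict free.

\subsection{An algorithm with a tacit pair}

Algorithm \textsc{Tacit-Pair} differs in two respects.

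In an update stage, only nodes $3,\dots,n$ report, and their estimates are set as before.
For $n=2$ the stage takes no rounds.
Let $k$ be the new level and let $R=1-\sum_{i\ge3}r_i$.
Nodes $1$ and $2$ compute, respectively,
\begin{equation}\label{eq:private}
\frac{A_1(t)-A_1(s)}{t-s}\qquad\text{and}\qquad R-\frac{A_2(t)-A_2(s)}{t-s}.
\end{equation}
Each rounds its number down to a multiple of $H_k/L_k$, adopts the result as its own value of $r_1$, and sets $r_2=R-r_1$.
The two nodes \emph{agree} if their values are equal.

In a service stage, the round is assigned according to the largest of $P_1+P_2,P_3,\dots,P_n$.
When it goes to the pair, each of nodes $1$ and $2$ compares its own values of $P_1$ and $P_2$ to decide whose turn it is.
Ties are broken by names, and any void round ends the epoch.

Nodes $3,\dots,n$ need only the sums $D_1+D_2$, $A_1(s)+A_2(s)$ and $r_1+r_2$, which are public.
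Nodes $1$ and $2$ know $D_1$ and $D_2$ separately, because each knows which of the pair's packets it sent.
So an audit tells them both $A_1(s)$ and $A_2(s)$, and they agree on the initial estimate of every epoch.

\subsection{The performance of the algorithms}

Fix an adversary of type $(\rho,b)$, and put
\[
c=4n+nb,\qquad W_k=(c+H_k)K_k+c.
\]
Let $m$ be the number of reports in an update stage, so that $m=n-1$ for \textsc{Report-Rates} and $m=n-2$ for \textsc{Tacit-Pair}.
A completed epoch is \emph{tight} if its deficit is less than $4n$.

\begin{lemma}\label{lem:accuracy}
(a) If $(s,s']$ is a tight epoch, $s\le t\le s'$, and $G$ is a set of nodes, then
\[
\Bigl|\sum_{i\in G}\bigl(A_i(t)-A_i(s)-\rho_i(t-s)\bigr)\Bigr|\le c.
\]
(b) The initial level $k$ and estimate $r$ of every epoch satisfy $|r_i-\rho_i|\le c/L_k$ for all $i$.
\end{lemma}

\begin{proof}
Write $e_i(s,t)=A_i(t)-A_i(s)-\rho_i(t-s)$, so that $e_i(s,t)\le b$.
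For an epoch $(s,s']$ of deficit $d$,
\[
nb\ge\sum_{i\in G}e_i(s,t)=-d-\sum_{i\notin G}e_i(s,s')-\sum_{i\in G}e_i(t,s')\ge-d-nb.
\]
This proves (a).

Part (b) holds in the first epoch and is preserved when old values are restored.
Suppose new values are computed from an epoch $(s,s']$ with deficit $d$ and final level $k^*$.
That epoch had an update, so $s'-s\ge L_{k^*}$.
From $-d-nb\le e_i(s,s')\le b$ we get $|e_i(s,s')+d/n|\le d^++nb$.
With $h=\lfloor d^+/(4n)\rfloor$, this gives
\[
|r_i-\rho_i|\le\frac{d^++nb}{L_{k^*}}\le\frac{2^hc}{L_{k^*}}\le\frac{c}{L_{k^*-h}},
\]
as required.
\end{proof}

For \textsc{Tacit-Pair}, call a level $k\ge1$ \emph{critical} if $\rho_1L_k$ is within $c$ of a multiple of $H_k$.
For \textsc{Report-Rates}, no level is critical.
Let $N(k)$ be the number of critical levels up to $k$.

\begin{lemma}\label{lem:queue}
If $\kappa=\max\{k:L_k\le t\}$, then $Q(t)\le m\kappa+cN(\kappa)+2nW_\kappa+2c$.
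\end{lemma}

\begin{proof}
We show by induction that an epoch that starts after round $s$ with initial level $k$ satisfies
\begin{equation}\label{eq:inv}
Q(s)\le mk+cN(k)+2nW_k+c.
\end{equation}
This holds for $s=0$.
Consider an epoch $(s,s']$ with initial level $k$, final level $k^*$ and deficit $d$.
Let $k'\ge k$ be the initial level of the next epoch.
There are $n+1+m(k^*-k)$ void rounds in $(s,s']$, so
\[
Q(s')=Q(s)+n+1+m(k^*-k)-d.
\]
If $d\ge4n$, then $k^*\le k'+d/(4n)$ gives
\[
Q(s')\le Q(s)+m(k'-k)+n+1-3d/4\le Q(s)+m(k'-k),
\]
and~\eqref{eq:inv} is preserved.

Suppose the epoch is tight.
Then $k'=k^*$ and
\begin{equation}\label{eq:tight}
Q(s')\le Q(s)+m(k'-k)+c.
\end{equation}
If the epoch had an update, then by Lemma~\ref{lem:accuracy}(a) the reported estimates of the last update are within $c/L_{k'}$ of the true rates.
The same holds for $r_1$ in \textsc{Report-Rates}, and both numbers in~\eqref{eq:private} are within $c/L_{k'}$ of $\rho_1$.

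If nodes $1$ and $2$ disagree at the end of the epoch, it follows that $k'>k$ and that $k'$ is critical.
Then $N(k')\ge N(k)+1$, and~\eqref{eq:tight} preserves~\eqref{eq:inv}.

Otherwise the node chosen for round $s'$ had no packet.
The estimate in use satisfies $|r_i-\rho_i|\le(c+H_{k'})/L_{k'}$, by the above or by Lemma~\ref{lem:accuracy}(b).
Since $s'-s\le L_{k'+1}$, Lemma~\ref{lem:accuracy}(a) shows that each predicted queue differs from the true one by at most $W_{k'}$.
The predicted queues add up to $Q(s)+V(s'-1)-V(s)\ge Q(s)$.
So the chosen node has a predicted queue of at least $Q(s)/(2n)$, and hence $Q(s)\le2nW_{k'}$.
Now~\eqref{eq:tight} gives~\eqref{eq:inv} for the next epoch.

Finally, let round $t$ belong to an epoch as in~\eqref{eq:inv}.
An update to level $j$ cannot begin before $L_j$ rounds have passed.
So $k\le\kappa$, and the epoch has at most $n+1+m(\kappa-k)$ void rounds through round~$t$.
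The lemma follows from~\eqref{eq:balance} and~\eqref{eq:inv}.
\end{proof}

\begin{lemma}\label{lem:critical}
If $H_k=\cO(\sqrt k)$, then for almost every $\rho\in\Delta$ and every $b$, we have $N(k)\le4c\sum_{j=1}^{2k}1/H_j$ for all large $k$.
\end{lemma}

\begin{proof}
It suffices to fix $b$ and take $\rho_1$ uniform in $[0,1]$.
Level $j$ is critical with probability at most $2c/H_j$.
Since $c$ is an integer, this event is determined, up to a null set, by the binary digits of $\rho_1$ in positions $\lg L_j-\lg H_j+1,\dots,\lg L_j$.
So the events for two levels that are at most $k$ and differ by more than $\lg H_k$ are independent.

Let $\mu_k=2c\sum_{j=1}^k1/H_j=\Omega(\sqrt k)$.
Then $N(k)$ has mean at most $\mu_k$ and variance at most $(2\lg H_k+1)\mu_k$.
Chebyshev's inequality gives $\Pr(N(k)>2\mu_k)=\cO(k^{-1/2}\log k)$, which is summable over the powers of two.
The claim follows from the Borel--Cantelli lemma and the monotonicity of $N$.
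\end{proof}

\begin{theorem}\label{thm:upper}
The sequences $(K_k)$ and $(H_k)$ can be chosen, independently of $\rho$ and $b$, so that the following bounds hold for every $b$, in all executions against the adversary of type $(\rho,b)$.
\begin{enumerate}
\item[(a)] \textsc{Report-Rates} has $Q(t)\le(n-1+o(1))\Lambda(t)$, uniformly over all $\rho\in\Delta$.
\item[(b)] If $n\ge3$, then \textsc{Tacit-Pair} has $Q(t)\le(n-2+o(1))\Lambda(t)$ for almost every $\rho\in\Delta$.
\item[(c)] If $n=2$, then \textsc{Tacit-Pair} has $Q(t)=\cO(\sqrt{\log t})$ for almost every $\rho\in\Delta$.
\end{enumerate}
In (b) and (c), the asymptotic notation may depend on $\rho$.
\end{theorem}

\begin{proof}
For (a) and (b), take $K_k=\Theta(k/\log^2k)$ and $H_k=\Theta(\log k)$.
Then $\ln L_k\sim k\ln k$, so $\kappa\sim\Lambda(t)$, and $W_k=o(k)$.
We have $N(k)=0$ in (a), and $N(k)=o(k)$ in (b) by Lemma~\ref{lem:critical}.

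For (c), take $K_k=2$ and $H_k=\Theta(\sqrt k)$.
Then $m=0$, $\kappa\le\lg t$ and $W_k=\cO(\sqrt k)$, and Lemma~\ref{lem:critical} gives $N(k)=\cO(\sqrt k)$.

In each case the bound follows from Lemma~\ref{lem:queue}.
\end{proof}

Theorems~\ref{thm:ae}, \ref{thm:worst} and~\ref{thm:upper} together give all entries of Table~\ref{tab}.

\section{Sets of Rates That Admit Stability}
\label{sec:stable}

By Theorem~\ref{thm:ae}, a non-adaptive algorithm can stabilize only a set of measure zero.
We now identify these sets in two cases.
A set $E\subseteq[0,1]$ is \emph{uniformly porous} if there is $\delta>0$ such that every bounded interval $J$ contains an open interval of length $\delta|J|$ disjoint from $E$.

\begin{theorem}\label{thm:stable}
Let $S\subseteq\Delta$.
\begin{enumerate}
\item[(a)] Some conflict-free non-adaptive algorithm stabilizes $S$ if and only if $S$ is countable.
\item[(b)] For $n=2$, some non-adaptive algorithm stabilizes $S$ if and only if $S$ is a countable union of uniformly porous sets.
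\end{enumerate}
Both statements hold with or without collision detection.
\end{theorem}

\begin{proof}
\emph{Necessity in (a).}
Run the algorithm on aligned traffic with $\rho\in S$.
By~\eqref{eq:track}, there are finitely many void rounds, and $\rho_i=\lim D_i(t)/t$.
At most one node can transmit after a given transcript, so the set of void rounds determines the whole transcript, and hence $\rho$.
There are only countably many finite sets of rounds.

\emph{Necessity in (b).}
Use staggered traffic.
Again each $\rho\in S$ gives finitely many void rounds.
For a $k$-cell $C$, let $E$ be the set of rates in $C$ that lie on none of the grids and have no void round after $2^k$.
These countably many sets cover $S$ up to countably many points, so it suffices to show that each is uniformly porous.

Let $q=V(2^k)$ on $C$.
Take $j\ge0$ and an interval $J$ of length $(q+4)2^{-k-j}$.
By Lemma~\ref{lem:run}, the middle part of $J$ of length $(q+3)2^{-k-j}$ meets either the exterior of $C$ or a $(k+j)$-cell in $C$ that is not live.
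So $J$ contains an open interval of length $2^{-k-j}/3$ disjoint from $E$.
As this holds for every $j$ and $E$ is bounded, $E$ is uniformly porous.

\emph{Sufficiency.}
Assume $S\neq\emptyset$.
We use a countable set of \emph{hypotheses}, specified below.
Fix a map $f$ from the nonnegative integers to hypotheses that takes each value on arbitrarily long intervals.
An epoch that starts after round $s$ begins with all nodes reporting on $s$.
They then adopt the hypothesis $f(Q(s))$.
In each subsequent round $t+1$, it supplies predictions $a_i$ of $A_i(t)-A_i(s)$, with $\sum_ia_i=t-s$.
The round goes to the node with the largest $A_i(s)+a_i-D_i(t)$, which transmits if it has a packet.
The first such round that is void ends the epoch.

In (a), a hypothesis is a vector $r\in S$, and $a_i=r_i(t-s)$.
This algorithm is conflict free.
Call the hypothesis $r=\rho$ \emph{right}.
Lemma~\ref{lem:accuracy}(a) uses only the deficit of an interval, so it applies here.
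It shows that in a tight epoch the right hypothesis has prediction errors at most $W=c$.

In (b), let $S=\bigcup_jE_j$, with each $E_j$ uniformly porous.
A hypothesis is a pair $(j,h)$ of positive integers.
Node $1$ computes $A_1(t)-A_1(s)$, and node $2$ computes $t-s-(A_2(t)-A_2(s))$.
Each finds the component containing its number in the open $h$-neighborhood of the set $(t-s)E_j$.
It takes $a_1$ to be the left endpoint of that component, or $0$ if there is none, and puts $a_2=t-s-a_1$.

Fix $j$ with $\rho_1\in E_j$, let $\delta$ be the porosity constant of $E_j$, and call $(j,c+1)$ the right hypothesis.
Under this hypothesis, in a tight epoch, both numbers are within $c$ of $(t-s)\rho_1$.
So they lie in the same component, and the nodes agree.
A component of length $\ell$ contains a point at distance at least $\delta\ell/2$ from $(t-s)E_j$, so $\ell\le2(c+1)/\delta$.
The prediction errors are therefore at most $W=2(c+1)/\delta$.

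In both cases, a tight epoch with the right hypothesis ends when the chosen node has no packet, although its predicted queue is at least $Q(s)/n$.
This requires $Q(s)\le nW$.
An epoch has at most $n+1$ void rounds.
By~\eqref{eq:balance}, $Q$ never exceeds $Q(s)+c$ during an epoch, and a completed epoch that is not tight ends with at most $Q(s)$ packets queued.

Choose $M>nW$ such that $f$ gives the right hypothesis on $M,\dots,M+c$.
An epoch that starts with $Q(s)$ in this range cannot end with more packets.
One that starts with $Q(s)<M$ cannot end with more than $M+c$.
So every epoch starts with at most $M+c$ packets, and $Q(t)\le M+2c$ for all $t$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined what it costs to learn real injection rates on a fully loaded channel without control bits.
In the worst case, each node but one adds asymptotically $\ln t/\ln\ln t$ packets to the queues by round $t$.
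For almost all rates, the freedom to collide saves the share of exactly one more node.
Bounded queues are possible only on sets of rates of measure zero, among them the rational vectors that arise from window adversaries.

Several questions remain.
We have not characterized the sets that can be stabilized by three or more nodes that may collide.
Our algorithms bound queue size and give no guarantee on packet latency.
Finally, for two nodes and almost all rates we know the order $\sqrt{\log t}$, but not the optimal constant or its dependence on burstiness.

\end{document}
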